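\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,colonequals}

\newcommand{\pro}{\mathbb{P}}
\newcommand{\lpro}{\underline{\mathbb{P}}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\naf}{\mathbf{not}\;}
\newcommand{\val}{\mathsf{val}}
\newcommand{\goal}{\mathsf{goal}}
\newcommand{\PP}{\mathsf{PP}}
\newcommand{\NP}{\mathsf{NP}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}

\begin{document}

\title{On the Structure and Complexity of the Credal Semantics:\\ Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the two theorems of Cozman and Mau\'a on the credal semantics of probabilistic logic programs. The first identifies this semantics with the set of measures that dominate an infinitely monotone capacity. The second says that inference is $\PP^{\NP}$-complete for propositional and for fixed programs, and $\PP^{\NP^{\NP}}$-complete for programs of bounded arity. Our upper bounds test the sign of a single sum, and our lower bounds add a single rule, with some facts, to one three-line program. We use no theory of random sets, no conditioning formula for capacities, and no results on the complexity of logic programming. The only substantial theorem we assume is that of Cook and Levin.
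\end{abstract}

\section{Introduction}

A probabilistic logic program couples rules with independent coin tosses (Poole, 1993; Sato, 1995). When negation occurs in a cycle, the coins need not determine a model. For instance, take
\[
0.4::\mathsf{rain}. \qquad
\mathsf{bus} \colonminus \naf \mathsf{walk}. \qquad
\mathsf{walk} \colonminus \naf \mathsf{bus}, \naf \mathsf{rain}.
\]
If it rains, the only stable model contains $\mathsf{bus}$. Otherwise one stable model contains $\mathsf{bus}$ and another contains $\mathsf{walk}$. The \emph{credal semantics}, which goes back to Lukasiewicz (2007), allows every division of probability between the latter two. So the probability of $\mathsf{bus}$ ranges over $[0.4,1]$.

Cozman and Mau\'a (2017) proved two main theorems about this semantics, one on its structure and one on its complexity. Later work has added disjunction and aggregates (Mau\'a \& Cozman, 2020; Cozman \& Mau\'a, 2020) and weak constraints (Azzolini et al., 2026). In the original paper the structure theorem is obtained by appeal to random set theory. The upper bounds on complexity then rest on that theorem, on a formula for conditioning capacities, and on the complexity of brave and cautious reasoning (Dantsin et al., 2001; Eiter et al., 2007). The lower bounds take three reductions, two of which extend constructions developed earlier in that paper for acyclic programs.

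Here we prove both theorems in full. The structure theorem follows from a least-squares argument. The complexity theorem turns out not to need it, and three observations shorten its proof. First, no conditional probability has to be computed, since the sign of one expectation decides the comparison with the threshold. Second, grounding reduces the problem for a fixed program to the propositional problem, which disposes of one upper bound and one lower bound. Third, if truth values are made \emph{arguments} of a predicate, then a whole formula can be evaluated by one negation-free rule. No case analysis over the kinds of literals remains.

Most of the tools are old, and we credit them where they are used. Our comparisons are with the arXiv version of the original paper. We know of no simpler proof, though we have not made a line-by-line comparison with the later journal articles.

Section~\ref{s:background} fixes definitions. Section~\ref{s:structure} proves the structure theorem, Section~\ref{s:complexity} proves the complexity theorem, and Section~\ref{s:conclusion} summarizes the savings.

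\section{Background}\label{s:background}

\subsection{Probabilistic logic programs: syntax and semantics}

A \emph{normal logic program} is a finite set of function-free rules
\[
H \colonminus B_1,\dots,B_r, \naf C_1,\dots,\naf C_s.
\]
Each rule stands for all its ground instances. A rule with an empty body is a \emph{fact}, and a program with no logical variables is \emph{propositional}. We identify an interpretation with its set of true ground atoms, and write $\Omega$ for the finite set of interpretations. An interpretation $I$ is a \emph{stable model} (Gelfond \& Lifschitz, 1988) if it equals the least set $J$ such that, for every ground instance of a rule,
\begin{equation}\label{e:stable}
B_1,\dots,B_r \in J \ \text{ and } \ C_1,\dots,C_s \notin I \quad\Longrightarrow\quad H \in J .
\end{equation}

A \emph{probabilistic logic program} ({\sc plp}) also has \emph{probabilistic facts} $\alpha::H$, with $\alpha\in[0,1]$ rational. Each ground instance of such a fact is kept with probability $\alpha$, independently of all others. The outcome $\theta$ is a \emph{total choice}, and $p(\theta)$ is its probability. Let $\Gamma(\theta)$ be the set of stable models of the rules together with the kept facts. The {\sc plp} is \emph{consistent} if no $\Gamma(\theta)$ is empty. Its \emph{credal semantics} is then
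\begin{equation}\label{e:K}
\K = \Bigl\{ \sum_\theta p(\theta)\,\pro_\theta \;:\; \text{each $\pro_\theta$ is a probability measure on } \Gamma(\theta) \Bigr\}.
\end{equation}
If no probabilistic fact unifies with a rule head or with another probabilistic fact, then a stable model reveals its total choice. In that case (\ref{e:K}) says exactly that the measure lives on stable models and gives each $\theta$ probability $p(\theta)$. Our hard instances satisfy this disjointness condition, but we do not assume it: the sets $\Gamma(\theta)$ may overlap.

The measures $\pro_\theta$ in (\ref{e:K}) can be chosen separately. Hence, for every $f:\Omega\to\mathbb{R}$,
\begin{equation}\label{e:min}
\min_{\pro\in\K} \mathbb{E}_\pro[f] = \sum_\theta p(\theta) \min_{I\in\Gamma(\theta)} f(I),
\end{equation}
and the minimum is attained by placing each $\pro_\theta$ on any minimizer of $f$ in $\Gamma(\theta)$. Taking $f$ to be the indicator of $A\subseteq\Omega$ gives the \emph{lower probability}
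\begin{equation}\label{e:lower}
\lpro(A) = \min_{\pro\in\K}\pro(A) = \sum_{\theta:\,\Gamma(\theta)\subseteq A} p(\theta).
\end{equation}

\subsection{Complexity theory: counting with an oracle}

A language is in $\PP^{\mathsf{C}}$ if some nondeterministic polynomial-time machine with an oracle in $\mathsf{C}$ has more accepting than rejecting runs exactly on the members of the language. We use the classes $\Sigma_1=\NP$ and $\Sigma_2=\NP^{\NP}$, their complements $\Pi_1$ and $\Pi_2$, and $\Pi_0=\mathsf{P}$. Reductions are polynomial-time and many-one.

We use the Cook--Levin theorem in the following form. Let $R(w,x,u)$ be a polynomial-time predicate, where the lengths of $x$ and $u$ are fixed polynomials in $|w|$. From $w$ one can compute in polynomial time a 3CNF $\varphi$ such that $\exists u\,R(w,x,u)\Leftrightarrow\exists z\,\varphi(x,z)$ for all $x$.

For a formula $\psi(x,y)$ with $x,y\in\{0,1\}^n$, put
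\[
\rho(\psi) = 2^{-n}\,\bigl|\{x : \forall y\ \psi(x,y)\}\bigr| .
\]

\begin{Proposition}[Wagner, 1986; Tor\'an, 1991]\label{p:hard}
Given $\psi$ and a rational $\gamma\in[0,1]$, deciding whether $\rho(\psi)>\gamma$ is $\PP^{\Sigma_1}$-hard when $\psi$ is a 3DNF. It is $\PP^{\Sigma_2}$-hard when $\psi=\exists z\,\varphi(x,y,z)$ with $\varphi$ a 3CNF.
\end{Proposition}

The original proof cites problems of this kind as known. For completeness we include the standard argument, which uses Toda's device of least witnesses (see Hemaspaandra \& Vollmer, 1995).

\begin{proof}
Take a $\PP^{\Sigma_k}$ machine, $k\in\{1,2\}$, and an input $w$. We may assume that all runs make the same number $m$ of binary choices. (Prolong every run, let two of its continuations repeat its verdict, and split the others evenly.) Write the oracle as $\{q:\exists u\,R(q,u)\}$, with $R\in\Pi_{k-1}$ and $|u|$ polynomial in $|q|$.

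The \emph{transcript} of an accepting run lists its choices, its oracle answers, and the lexicographically least witness $u$ for each positive answer. Encode transcripts as strings $x$ of a fixed polynomial length $n\geq m$, one string per accepting run. Then $w$ is accepted iff the fraction of strings that are transcripts exceeds $\gamma=2^{m-1-n}$.

Being a transcript is a $\Pi_k$ property of $(w,x)$. Indeed, replay the run with the listed answers, and check that $R$ holds for each listed witness, fails for all smaller ones, and fails for all $u$ when the answer is negative. By Cook--Levin, applied to the negated property if $k=1$ and to its inner existential part if $k=2$, the property becomes $\forall y\,\psi(x,y)$ with $\psi$ of the required form. Dummy variables equalize the lengths of $x$ and $y$ without changing $\rho$.
\end{proof}

\section{The structure of the semantics}\label{s:structure}

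\begin{Theorem}[Cozman \& Mau\'a, 2017]\label{t:structure}
For a consistent {\sc plp}, $\lpro$ is an infinitely monotone Choquet capacity, and $\K$ is the set of all probability measures that dominate $\lpro$.
\end{Theorem}

Here $\pro$ \emph{dominates} $\lpro$ if $\pro(A)\geq\lpro(A)$ for all $A\subseteq\Omega$. The first assertion means that $\lpro(\emptyset)=0$, $\lpro(\Omega)=1$, and, for all events $A_1,\dots,A_r$,
\[
\lpro\Bigl(\bigcup_{j} A_j\Bigr) \geq \sum_{\emptyset\neq F\subseteq\{1,\dots,r\}} (-1)^{|F|+1}\, \lpro\Bigl(\bigcap_{j\in F}A_j\Bigr).
\]

\begin{proof}
Consistency and (\ref{e:lower}) give the values at $\emptyset$ and $\Omega$. Let $\Theta_j=\{\theta:\Gamma(\theta)\subseteq A_j\}$. By (\ref{e:lower}), $\lpro(\bigcup_j A_j)\geq p(\bigcup_j\Theta_j)$ and $\lpro(\bigcap_{j\in F}A_j)=p(\bigcap_{j\in F}\Theta_j)$. So the inequality follows from inclusion--exclusion for $p$.

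Every member of $\K$ dominates $\lpro$. Conversely, let $\pro$ dominate $\lpro$. As $\K$ is compact, it has a member $\mathbb{M}=\sum_\theta p(\theta)\mathbb{M}_\theta$ that is closest to $\pro$ in Euclidean distance. Put $d=\mathbb{M}-\pro$ and $A=\{I:d(I)>0\}$.

If a total choice $\theta$ contributes positive mass to some $I\in A$, then $\Gamma(\theta)\subseteq A$. Otherwise we could stay in $\K$ while moving mass $\varepsilon$ from $I$ to some $I'\in\Gamma(\theta)\setminus A$. This would change the squared distance by $2\varepsilon^2-2\varepsilon(d(I)-d(I'))$, which is negative for small $\varepsilon>0$.

Hence $\mathbb{M}(A)\leq\lpro(A)\leq\pro(A)$, which forces $A=\emptyset$. So $d\leq0$. As $d$ sums to zero, $\pro=\mathbb{M}\in\K$.
\end{proof}

For abstract multivalued mappings the statement is classical (Dempster, 1967; Artstein, 1983), as is the inclusion--exclusion step. The converse direction amounts to the finite case of Strassen's (1965) coupling theorem. It can be proved with network flows, Hall's theorem, or an induction over forests (Koperberg, 2024). The closest-point argument above avoids these. It adapts Fujishige's (1980) observation that the level sets of a minimum-norm base of a polymatroid are tight.

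\section{The complexity of inferences}\label{s:complexity}

We identify a set of ground literals with the event that all of them hold. Let $\lpro(\Q|\E)$ be the infimum of $\pro(\Q|\E)$ over those $\pro\in\K$ with $\pro(\E)>0$. The decision problem is:
\begin{description}
\item[Input:] A {\sc plp}, promised to be consistent, sets $\Q$ and $\E$ of ground literals, and a rational $\gamma\in[0,1]$.
\item[Output:] YES if $\pro(\E)>0$ for some $\pro\in\K$ and $\lpro(\Q|\E)>\gamma$, and NO otherwise.
\end{description}
Its complexity is the \emph{inferential complexity}. For \emph{query complexity} the {\sc plp} is fixed, and is grounded over its own constants together with those of $\Q$ and $\E$. Membership is then required for every fixed {\sc plp}, and hardness for at least one.

\begin{Theorem}[Cozman \& Mau\'a, 2017]\label{t:complexity}
Under the credal semantics:
\begin{itemize}
\item[(a)] inferential complexity is $\PP^{\NP}$-complete for propositional programs;
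\item[(b)] inferential complexity is $\PP^{\NP^{\NP}}$-complete for programs of bounded predicate arity;
\item[(c)] query complexity is $\PP^{\NP}$-complete.
\end{itemize}
In (b), membership holds for every bound, and hardness holds for arity three. All hardness results hold with $\E=\emptyset$.
\end{Theorem}

A fixed {\sc plp} can be grounded in polynomial time, so each problem in (c) reduces to the problem in (a). It therefore suffices to prove membership for (a) and (b), and hardness for (b) and (c).

\subsection{Membership: the sign of a sum}

\begin{proof}[Proof of membership]
Call an interpretation \emph{possible} if it lies in $\Gamma(\theta)$ for some $\theta$ with $p(\theta)>0$. Call it a \emph{counterexample} if it satisfies $\E$ but not $\Q$. If no counterexample is possible, then $\pro(\Q|\E)=1$ whenever it is defined. The answer is then YES iff $\gamma<1$ and some possible interpretation satisfies $\E$.

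Suppose now that some counterexample is possible. Define
\[
f=\mathbf{1}_{\E}\,(\mathbf{1}_{\Q}-\gamma),
\qquad
S=\sum_\theta p(\theta)\min_{I\in\Gamma(\theta)}f(I).
\]
We claim that \emph{the answer is YES iff $S>0$}. By (\ref{e:min}), every $\pro\in\K$ with $\pro(\E)>0$ satisfies
\[
\pro(\E)\,\bigl(\pro(\Q|\E)-\gamma\bigr)=\mathbb{E}_\pro[f]\geq S .
\]
Counterexamples minimize $f$. So the minimum in (\ref{e:min}) is attained by a measure $\pro^*$ that gives a counterexample positive mass, and thus has $\pro^*(\E)>0$. If $S\leq0$, then $\pro^*(\Q|\E)\leq\gamma$. If $S>0$, the display gives $\lpro(\Q|\E)\geq\gamma+S$. This proves the claim.

Next we supply the oracle. Let $k=1$ in (a) and $k=2$ in (b). In both cases the grounding has polynomially many distinct atoms and probabilistic facts. To test whether $I\in\Gamma(\theta)$, build the set $J$ of (\ref{e:stable}) one atom at a time and compare it with $I$. This takes polynomially many tests of whether some ground instance with a given head satisfies the premise of (\ref{e:stable}). Each test is in $\mathsf{P}$ in case (a), and in $\NP$ in case (b), where we guess the substitution. By guessing $I$, and $\theta$ if it is not given, a $\Sigma_k$ oracle can therefore tell whether some possible interpretation, or some member of a given $\Gamma(\theta)$, satisfies a Boolean combination of $\Q$ and $\E$.

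The machine first uses two oracle calls to detect and settle the case in which no counterexample is possible. In the other case it guesses $\theta$ and finds $\min_{\Gamma(\theta)}f$ with two more calls. This minimum is $-\gamma$ if $\Gamma(\theta)$ contains a counterexample; failing that, it is $0$ if some member violates $\E$, and $1-\gamma$ if none does. Let $N$ be the product of the denominators of $\gamma$ and of the probabilities of all ground probabilistic facts. Then $g=N\,p(\theta)\min_{\Gamma(\theta)}f$ is an integer with polynomially many bits. The machine branches into $1+\max(g,0)$ accepting and $1+\max(-g,0)$ rejecting runs. In total, accepting runs minus rejecting runs equals $NS$. So the problem is in $\PP^{\Sigma_k}$.
\end{proof}

The plan of guessing a total choice and consulting an oracle is that of Cozman and Mau\'a (2017). The function $f$ is the one in Walley's (1991) generalized Bayes rule, and summing signed integers over runs is the gap method of Fenner, Fortnow, and Kurtz (1994).

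\subsection{Hardness: three lines and a rule}

\begin{proof}[Proof of hardness]
Consider the following {\sc plp}, in which $\mathsf{x},\mathsf{y},0,1$ are constants:
\begin{equation}\label{e:gadget}
\begin{array}{l}
0.5::\val(\mathsf{x},V,1).\\
\val(\mathsf{y},V,1)\colonminus\naf\val(\mathsf{y},V,0).\\
\val(T,V,0)\colonminus\naf\val(T,V,1).
\end{array}
\end{equation}
Its grounding splits into disjoint pieces, one for each pair $(t,i)$ of constants. In a stable model, $\val(t,i,b)$ holds for exactly one $b$, and this $b$ is $0$ or $1$. For $t=\mathsf{x}$ a fair coin decides $b$. For $t=\mathsf{y}$ the piece has two stable models, one for each $b$. For other $t$ we have $b=0$, and these pieces play no role.

Let the constants include $1,\dots,n$. Read $\val(\mathsf{x},i,b)$ as ``$x_i=b$'' and $\val(\mathsf{y},i,b)$ as ``$y_i=b$''. Then \emph{the total choice fixes a uniformly distributed $x\in\{0,1\}^n$, and its stable models realize every $y\in\{0,1\}^n$.}

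We shall add facts, probabilistic or not, about new predicates, and one negation-free rule whose head $\goal$ occurs nowhere else. For each total choice, the new stable models are then the unique extensions of the old ones. In particular the {\sc plp} is consistent over every set of constants. It remains to make $\goal$ express the formula $\psi(x,y)$ of Proposition~\ref{p:hard}.

\medskip\noindent\emph{Case (b).}
Let $\psi=\exists z\,\varphi(x,y,z)$, where $\varphi$ has clauses $c_1,\dots,c_r$. Introduce logical variables $X_i,Y_i,Z_i$ for $x_i,y_i,z_i$, and let $U_j$ list those of the three literals of $c_j$. For each of the seven triples of values $(b_1,b_2,b_3)$ that satisfy $c_j$, add the fact $\mathsf{c}_j(b_1,b_2,b_3)$. Then add
\[
\goal\colonminus\val(\mathsf{x},1,X_1),\val(\mathsf{y},1,Y_1),\dots,\val(\mathsf{x},n,X_n),\val(\mathsf{y},n,Y_n),\ \mathsf{c}_1(U_1),\dots,\mathsf{c}_r(U_r).
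\]
The $\val$ subgoals force $X=x$ and $Y=y$. The other subgoals can then be satisfied iff $\exists z\,\varphi(x,y,z)$. So (\ref{e:lower}) gives $\lpro(\goal)=\rho(\psi)$, and no arity exceeds three.

\medskip\noindent\emph{Case (c).}
Let $L_1,L_2,L_3$ be triples formed from nine distinct logical variables. The fixed {\sc plp} is (\ref{e:gadget}) together with
\[
0.5::\mathsf{term}(L_1,L_2,L_3).\qquad
\goal\colonminus\mathsf{term}(L_1,L_2,L_3),\val(L_1),\val(L_2),\val(L_3).
\]
Let $\psi$ be a 3DNF. Code the literal $x_i$ as $(\mathsf{x},i,1)$ and $\neg x_i$ as $(\mathsf{x},i,0)$, and likewise for $y_i$. Each term of $\psi$ is thereby coded by a ground $\mathsf{term}$ atom. There are $\ell=(n+3)^9$ ground $\mathsf{term}$ atoms over the constants $\mathsf{x},\mathsf{y},0,1,\dots,n$. Let $\mathbf{D}$ be the set of $\ell$ literals that declares the codes of the terms of $\psi$ true and the others false.

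A total choice agrees with $\mathbf{D}$ with probability $2^{-\ell}$, independently of $x$. If it disagrees, $\mathbf{D}$ fails in all its stable models. If it agrees, $\goal$ holds in one of its stable models iff $\psi(x,y)$ holds there. So (\ref{e:lower}) gives
\[
\lpro(\mathbf{D}\cup\{\goal\})=2^{-\ell}\rho(\psi).
\]
The query $\Q=\mathbf{D}\cup\{\goal\}$ with threshold $2^{-\ell}\gamma$ is computable in polynomial time, and it is accepted iff $\rho(\psi)>\gamma$.

\medskip
In both cases Proposition~\ref{p:hard} completes the proof.
\end{proof}

Cozman and Mau\'a (2017) also obtain the universal quantifier from a negative cycle, obtain the existential one from the variables of a rule body (an idea that goes back to Chandra \& Merlin, 1977), and describe a formula through the query. Matching stored terms against an assignment with a conjunctive query is familiar from probabilistic databases (Gr\"adel, Gurevich, \& Hirsch, 1998). The saving here comes from $\val$, which presents random and universal variables, negated or not, to the last rule in the same form.

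\section{Conclusion}\label{s:conclusion}

Table~\ref{t:compare} sets the two routes side by side. Our fixed program is shorter at the price of a larger arity, which does not matter for query complexity. The original paper also treats acyclic and stratified programs, consistency checking, and the well-founded semantics. We have neither used nor reproved those results.

\begin{table}[h]
\centering\small
\begin{tabular}{|l||p{5.1cm}|p{4.7cm}|}\hline
Step & Cozman and Mau\'a (2017) & This paper\\ \hline\hline
Structure & random set theory (cited) & closest point of $\K$\\ \hline
Conditioning & formula for capacities (cited) & sign of $S$\\ \hline
Oracle & brave and cautious reasoning in three settings (cited) & iteration of (\ref{e:stable})\\ \hline
Reductions & three, two of them built on earlier constructions & two, each adding one rule and some facts to (\ref{e:gadget})\\ \hline
Fixed program & 9 rules, 5 probabilistic facts & 3 rules, 2 probabilistic facts\\ \hline
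\end{tabular}
\caption{Ingredients of the proofs of Theorems~\ref{t:structure} and~\ref{t:complexity}.}
\label{t:compare}
\end{table}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Artstein, Z. (1983). Distributions of random sets and random selections. \emph{Israel Journal of Mathematics}, 46, 313--324.

Azzolini, D., Mazzotta, G., Ricca, F., \& Riguzzi, F. (2026). Optimal probabilistic answer set programming: Complexity and implementations. arXiv:2611.09022.

Chandra, A. K., \& Merlin, P. M. (1977). Optimal implementation of conjunctive queries in relational data bases. In \emph{STOC}, 77--90.

Cozman, F. G., \& Mau\'a, D. D. (2017). On the semantics and complexity of probabilistic logic programs. arXiv:1701.09000. Also \emph{Journal of Artificial Intelligence Research}, 60, 221--262.

Cozman, F. G., \& Mau\'a, D. D. (2020). The joy of probabilistic answer set programming: Semantics, complexity, expressivity, inference. \emph{International Journal of Approximate Reasoning}, 125, 218--239.

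Dantsin, E., Eiter, T., Gottlob, G., \& Voronkov, A. (2001). Complexity and expressive power of logic programming. \emph{ACM Computing Surveys}, 33, 374--425.

Dempster, A. P. (1967). Upper and lower probabilities induced by a multivalued mapping. \emph{Annals of Mathematical Statistics}, 38, 325--339.

Eiter, T., Faber, W., Fink, M., \& Woltran, S. (2007). Complexity results for answer set programming with bounded predicate arities and implications. \emph{Annals of Mathematics and Artificial Intelligence}, 51, 123--165.

Fenner, S. A., Fortnow, L. J., \& Kurtz, S. A. (1994). Gap-definable counting classes. \emph{Journal of Computer and System Sciences}, 48, 116--148.

Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. \emph{Mathematics of Operations Research}, 5, 186--196.

Gelfond, M., \& Lifschitz, V. (1988). The stable model semantics for logic programming. In \emph{ICLP/SLP}, 1070--1080.

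Gr\"adel, E., Gurevich, Y., \& Hirsch, C. (1998). The complexity of query reliability. In \emph{PODS}, 227--234.

Hemaspaandra, L. A., \& Vollmer, H. (1995). The satanic notations: Counting classes beyond \#P and other definitional adventures. \emph{SIGACT News}, 26(1), 2--13.

Koperberg, T. (2024). Couplings and matchings: Combinatorial notes on Strassen's theorem. \emph{Statistics and Probability Letters}, 209, 110089.

Lukasiewicz, T. (2007). Probabilistic description logic programs. \emph{International Journal of Approximate Reasoning}, 45, 288--307.

Mau\'a, D. D., \& Cozman, F. G. (2020). Complexity results for probabilistic answer set programming. \emph{International Journal of Approximate Reasoning}, 118, 133--154.

Poole, D. (1993). Probabilistic Horn abduction and Bayesian networks. \emph{Artificial Intelligence}, 64, 81--129.

Sato, T. (1995). A statistical learning method for logic programs with distribution semantics. In \emph{ICLP}, 715--729.

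Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics}, 36, 423--439.

Tor\'an, J. (1991). Complexity classes defined by counting quantifiers. \emph{Journal of the ACM}, 38, 753--774.

Wagner, K. W. (1986). The complexity of combinatorial problems with succinct input representation. \emph{Acta Informatica}, 23, 325--356.

Walley, P. (1991). \emph{Statistical Reasoning with Imprecise Probabilities}. Chapman and Hall.

\endgroup
\end{document}
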